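# Displacement Solution Operators Determine Heterogeneous Materials: Microstructure, Constitutive Law and Residual Stress

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators can be trained to map boundary displacements to interior displacements without a constitutive law, a picture of the microstructure, or force data. We prove that this map determines the material. In the plane, the microstructure may be an arbitrary bounded measurable anisotropic field, and the law may be nonlinear, provided it is analytic in the strain. For all but countably many values of the contrast, the stored energy is determined up to one scale factor and one constant pressure. For linear laws, seven explicit tests suffice. In three dimensions the same holds, with 21 tests, for piecewise smooth composites. For arbitrary measurable microstructure it holds with the scale factor replaced by a scalar field. These results use no unique continuation. When unique continuation is available, no contrast is exceptional and the residual stress is determined too, under an algebraic condition that cannot be dropped.

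## 1. Introduction

Digital image correlation (DIC) records displacements throughout a specimen, but it does not record stresses. You, Zhang, Ross, Lee and Yu [1] proposed to model a heterogeneous specimen directly from such data. Their implicit Fourier neural operator (IFNO) learns the map from loading to displacement when both the law and the microstructure are unknown. They argue that the trained network thereby encodes the microstructure, so that learning the operator also identifies the material.

This raises a question that comes before any choice of architecture. Could two different materials, carrying different stresses, deform identically under every boundary displacement? If so, even a perfectly trained operator would not identify the specimen. Existing uniqueness theorems for full-field data mostly concern linear laws, and they assume regular coefficients or nondegenerate measurements. They do not cover an unknown microstructure combined with an unknown nonlinear law.

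Our contributions are the following.

1. For arbitrary measurable microstructure and all but countably many contrasts, the solution operator determines the nonlinear anisotropic law at almost every point, up to a scalar and a pressure.
2. In the plane, which is the setting of all experiments in [1], this scalar is a single constant. No regularity is needed. In three dimensions we prove this for piecewise smooth composites, and for composites with a known number of non-proportional phases.
3. Under unique continuation, the operator determines the law and the residual stress at every contrast, provided the linearized equations do not decouple.
4. We exhibit materials whose equations decouple and which have identical solution operators but different residual stresses.

Section 2 formulates the problem and reviews earlier work. Section 3 contains the theorems and proofs. Section 4 gives examples, Section 5 recovers the material from a learned operator, and Section 6 lists what remains open.

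## 2. Background and Related Work

### 2.1. Problem statement: What does a solution operator know?

Let $\Omega\subset\mathbb R^s$, $s\in\{2,3\}$, be a bounded Lipschitz domain. Write $\mathbb S$ for the symmetric $s\times s$ matrices and $\varepsilon(u)=\operatorname{sym}\nabla u$. A *law* is a stored energy
$$W(x,H)=\Psi(x,E(H)),\qquad E(H)=\tfrac12\big(H+H^T+\vartheta H^TH\big),$$
evaluated at $H=\nabla u$. The choice $\vartheta=0$ gives small-strain elasticity, and $\vartheta=1$ gives frame-indifferent finite elasticity. An *equilibrium* is a weak solution of $\operatorname{div}D_HW(x,\nabla u)=0$. The *solution operator* $\mathcal G$ sends $g$ to the equilibrium with $u=g$ on $\partial\Omega$.

Some ambiguity is unavoidable. Multiplying $W$ by a constant does not change its equilibria. For $\vartheta=1$, neither does adding a constant multiple of the null Lagrangian
$$V(H)=\det(I+H)-1,$$
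which adds a uniform pressure to the Cauchy stress. We ask whether there is any other ambiguity.

The *tangent tensor at rest*, $A=D_H^2W(x,0)$, has the form
$$AH=C[\operatorname{sym}H]+H\tau .\tag{2.1}$$
Here $C=D^2\Psi(x,0)$ is a symmetric operator on $\mathbb S$, and $\tau=D\Psi(x,0)\in\mathbb S$ is the residual stress. For $\vartheta=0$ we require $\tau=0$, since an equilibrated $\tau$ would drop out of the equations.

Let $\mathcal T$ be the space of tensors (2.1). Since $AR=R\tau$ for skew $R$, the tensor $A$ determines both $\tau$ and $C$. Elements of $\mathcal T$ with $\tau=0$ are *elasticity tensors*. The tangent tensor of $V$ is $JH=(\operatorname{tr}H)I-H^T$, which has $\tau=I$.

We use the following terms.

- A tensor field $A$, possibly complex, is *$\kappa$-elliptic* if $|A|\le\kappa$ and $\operatorname{Re}\int A\nabla\varphi:\nabla\bar\varphi\ge\kappa^{-1}\|\nabla\varphi\|_{L^2}^2$ for all $\varphi\in H_0^1$. It is *elliptic* if this holds for some $\kappa$.
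- If $u\in H^1$ and $\operatorname{div}(A\nabla u)=0$, then $u$ is an *$A$-solution*, and $A$ *annihilates* $u$.
- The *acoustic tensor* is defined by $Q_A(\xi)a=(A(a\otimes\xi))\xi$. It is a symmetric matrix when $A\in\mathcal T$.
- A constant tensor $A$ is *irreducible* if the only matrices $M$ for which $MQ_A(\xi)$ is symmetric for all $\xi$ are multiples of $I$. For elliptic $A$, this says that no linear change of unknowns splits the system into independent subsystems.

### 2.2. Relevant results and tools

Constitutive laws are widely fitted to full-field data; see [2, 3], and [4] for heterogeneous hyperelastic solids. Uniqueness has been studied mainly in elastography [5]. The closest theorem is due to Bal, Monard and Uhlmann [6]. They reconstruct a linear anisotropic tensor up to a constant under rank conditions on the measured fields. They verify these conditions for smooth tensors that are nearly constant or have the Runge approximation property. Ammari, Bretin, Millien and Seppecher [7] treat discontinuous moduli under hypotheses on the measured strains, and point out the difficulty of injectivity without regularity; see also [8].

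| Result | Heterogeneity | Law | Main hypothesis |
|---|---|---|---|
| [6] | smooth | linear | nearly constant, or Runge property |
| [7] | discontinuous | linear | conditions on the measured strains |
| Theorem 1 | measurable (up to a scalar field if $s=3$) | nonlinear | contrast outside a countable set |
| Theorem 2 | measurable | nonlinear, with residual stress | unique continuation, irreducibility |

Rough media present real obstacles. Even for scalar equations, unique continuation can fail [9] and Jacobians of solutions can change sign [10]. Moreover, the second derivatives used in [6] need not exist.

Our proofs use several known ideas. Reading coefficients from quadratic solutions comes from [6]. The related smooth problem of uniqueness of a Lagrangian is studied in [11]. Lemma 2 is a compactness argument in the tradition of [12, 13]. Alberti [14] enforced nondegeneracy by holomorphy in the frequency, and we use holomorphy in the contrast. The first step of Lemma 1 is the classical acoustoelastic identity [15]. Step 1 of Lemma 6 is a planar chain rule due to Bianchini and Gusev [16] and Gusev and Korobkov [17], for which we give a direct proof.

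## 3. Identifiability of the Material

### 3.1. Main results

**Assumption 1 (all laws).** The function $\Psi$ is measurable in $x$, real analytic in $E$ on a connected open set $\mathcal D\ni0$, and satisfies $\Psi(x,0)=0$.

- If $\vartheta=0$, then $\mathcal D=\mathbb S$, $\tau=0$, and $D^2\Psi$ is bounded.
- If $\vartheta=1$, then $\mathcal D\subset\{I+2E>0\}$, and the first three $E$-derivatives of $\Psi$ are bounded near $E=0$, uniformly in $x$.

**Assumption 2 (the true material).**

- If $\vartheta=0$, then $D^2\Psi$ is uniformly positive definite, so $\mathcal G$ is defined for all boundary data.
- If $\vartheta=1$, then $A$ is elliptic and $\operatorname{div}\tau=0$. Moreover, $\mathcal G[g]$ is defined for small $g\in C^3(\bar\Omega)$, with $\mathcal G[0]=0$ and $\|\nabla\mathcal G[g]\|_{L^\infty}\to0$ as $g\to0$.

Call a body *piecewise smooth* if $\partial\Omega$ is smooth and connected, and the coefficients are smooth up to the boundary in each of finitely many phases, separated by disjoint smooth closed interfaces inside $\Omega$. For such bodies, the requirement on $\mathcal G$ follows from the implicit function theorem and Schauder estimates [18].

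A *competitor* is any law $W'$ satisfying Assumption 1, with the same $\vartheta$ and $\mathcal D$, for which $\mathcal G[g]$ is an equilibrium for every small $g\in C^3(\bar\Omega)$. Every such law with the same solution operator is a competitor. A competitor need not be elliptic or regular in $x$.

Fix a constant, isotropic, positive definite elasticity tensor $C_0$. Let $C$ be any bounded, measurable, uniformly positive definite field of elasticity tensors. We vary its contrast by setting
$$C_z(x)=C_0+z\,(C(x)-C_0),\qquad z\in[0,1].$$

For a constant elliptic tensor $A_*$, let $\mathcal P(A_*)$ be the space of polynomial $A_*$-solutions of degree at most two. Since $Q_{A_*}(\xi)$ is invertible for $\xi\ne0$, its dimension is $n=10$ for $s=2$ and $n=27$ for $s=3$.

For $q\in\mathcal P(C_0)$, the *test displacement* $u_q^z$ is the response to the traction $C_0[\varepsilon(q)]\nu$, where $\nu$ is the outer normal:
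$$\int_\Omega C_z[\varepsilon(u^z_q)]:\nabla\varphi=\int_\Omega C_0[\varepsilon(q)]:\nabla\varphi\qquad\forall\varphi\in H^1(\Omega).\tag{3.1}$$
We normalize $u_q^z-q$ to be orthogonal to infinitesimal rigid motions. These fields form an $n$-dimensional space $\mathcal S_z$ of $C_z$-solutions. It contains the rigid motions, so it corresponds to 7 experiments for $s=2$ and 21 for $s=3$. Tests with affine $q$ are called *uniform*, and the one with $C_0[\varepsilon(q)]=I$ is the *pressure test*.

**Theorem 1 (Arbitrary microstructure).** *There is a countable set $Z\subset[0,1]$, depending only on $\Omega$, $C_0$ and $C$, with the following property. Let $z\notin Z$, and let $W$ be any law satisfying Assumptions 1–2 whose tangent tensor at rest is $C_z$. Then every competitor has the form*
$$W'(x,H)=m(x)\,W(x,H)+p\,V(H),$$
*where $m\in L^\infty(\Omega)$ and $p$ is constant, with $p=0$ if $\vartheta=0$. The function $m$ is constant in each of the following cases:*

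*(a) $s=2$ and $\partial\Omega$ is connected;*

*(b) $s=3$ and $C$ is piecewise smooth;*

*(c) $C$ takes $N$ pairwise non-proportional values, each on a measurable set of positive measure, and the tangent tensor of $W'$ at rest is elliptic and takes at most $N$ values.*

*For linear laws the tests alone suffice. Every bounded field of elasticity tensors that annihilates $\mathcal S_z$ equals $mC_z$, with $m$ constant in cases (a)–(c).*

The tractions in (3.1) only specify the experiments. Competitors are not required to reproduce any force.

For the second theorem we add unique continuation.

**Assumption 3.** Let $\bar B\subset\Omega$ be a closed ball. If $w\in H_0^1(\Omega)$ and $\int_\Omega A\nabla w:\nabla\psi=0$ for all $\psi\in H^1(\Omega)$ vanishing near $\bar B$, then $w=0$ outside $\bar B$.

**Theorem 2 (Every contrast, with residual stress).** *Let $W$ satisfy Assumptions 1–3, with $A(x)$ irreducible for almost every $x$. Then every competitor equals $\alpha W+pV$ for constants $\alpha$ and $p$. In particular, its residual stress is $\alpha\tau+pI$.*

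We prepare the proofs with six lemmas. The first is algebraic.

**Lemma 1.** *If $A\in\mathcal T$ and $Q_A\equiv0$, then $A$ is a multiple of $J$. The tensor $C_0$ is irreducible.*

*Proof.* Write $a\odot\xi=\operatorname{sym}(a\otimes\xi)$. Then
$$a\cdot Q_A(\xi)a=C[a\odot\xi]:(a\odot\xi)+|a|^2\,\xi\cdot\tau\xi .$$
If this vanishes identically, exchanging $a$ and $\xi$ gives $\tau=pI$. Since $Q_J=0$, we may subtract $pJ$ and assume $\tau=0$. Then $C_{ijkl}=-C_{ilkj}$. A tensor that is symmetric in $(i,j)$ and antisymmetric in $(j,l)$ is zero.

Next, $Q_{C_0}(\xi)=\mu|\xi|^2I+(\lambda+\mu)\xi\otimes\xi$, with $\mu>0$ and $\lambda+\mu>0$. Suppose $MQ_{C_0}(\xi)$ is always symmetric. Summing over an orthonormal basis of vectors $\xi$ shows that $M$ is symmetric. Hence $M$ commutes with every $\xi\otimes\xi$, and is scalar. ∎

### 3.2. A substitute for second derivatives

In this subsection functions may be complex, and $\|\cdot\|$ is the norm of $L^2(B_1)$. Fix a real, constant, $\kappa$-elliptic tensor $A_*$. Let $\Pi$ be the orthogonal projection onto $\mathcal P(A_*)$, and put
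$$e(v)=\|v-\Pi v\|/\|v\|,\qquad e(0)=1 .$$

**Lemma 2.** *There are $\theta,\eta\in(0,\frac14)$, $\delta_0>0$, and a function $\omega\le\eta/2$ with $\omega(\delta)\to0$ as $\delta\to0$, such that the following holds. Let $A$ be $\kappa$-elliptic on $B_1$, with $\delta=\|A-A_*\|_{L^1(B_1)}\le\delta_0$. Let $v$ be an $A$-solution in $B_1$, and set $v^+(y)=v(\theta y)$.*

*(i) If $e(v)<\eta$, then $\|v^+\|\ge\theta^{9/4}\|v\|$ and $e(v^+)\le\frac12e(v)+\omega(\delta)<\eta$.*

*(ii) If $e(v^+)\ge\eta$, then $\|v^+\|\le\theta^{5/2}\|v\|$.*

*Proof.* Caccioppoli's inequality bounds $\|v\|_{H^1(B_{1/2})}$ by a multiple of $\|v\|$. As $\delta\to0$, weak limits of normalized solutions are $A_*$-solutions. By Rellich's theorem, there is therefore an $A_*$-solution $h$ in $B_{1/2}$ with
$$\|v-h\|_{L^2(B_{1/2})}\le\gamma\|v\|,\qquad \gamma=\gamma(\delta)\to0 .$$
The $A_*$-solution $h-\Pi v$ has norm at most $\rho=(e(v)+\gamma)\|v\|$ in $L^2(B_{1/2})$. Its second-order Taylor polynomial $q$ at the origin lies in $\mathcal P(A_*)$. Interior estimates give $K\ge1$ such that, for $\theta\le\frac14$,
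$$\|q\|\le K\rho,\qquad \|(h-\Pi v-q)(\theta\,\cdot)\|\le K\theta^3\rho .$$
Enlarge $K$ so that $\|P(\theta\,\cdot)\|\ge K^{-1}\theta^2\|P\|$ for all polynomials $P$ of degree at most two.

Set $\eta=1/(8K)$ and $\theta=(24K^2)^{-2}$. Choose $\delta_0$ so that $\gamma\le\min(\eta,\theta^{3+s/2})$. Then
$$\|v^+-(\Pi v+q)(\theta\,\cdot)\|\le K\theta^3\rho+\theta^{-s/2}\gamma\|v\|\le3K\theta^3\|v\|.\tag{3.2}$$
If $e(v^+)\ge\eta$, this gives $\|v^+\|\le24K^2\theta^3\|v\|=\theta^{5/2}\|v\|$, which is (ii).

If $e(v)<\eta$, then $\|\Pi v+q\|\ge(1-\eta-2K\eta)\|v\|\ge\|v\|/2$. Hence
$$\|v^+\|\ge\frac{\theta^2}{4K}\|v\|\ge\theta^{9/4}\|v\|.$$
Dividing the middle expression in (3.2) by $\theta^2\|v\|/(4K)$ gives $e(v^+)\le4K^2\theta\,e(v)+K'\gamma$ for a constant $K'$. Take $\omega=K'\gamma$ and decrease $\delta_0$. ∎

Write $u_{x,r}(y)=u(x+ry)$. We call $u$ *flat at $x$* if $\|u_{x,r}\|=O(r^{5/2})$. An $n$-dimensional space of solutions is *rich at $x$* if it has no nonzero flat element.

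Call $r_0$ *admissible* if $\bar B(x,r_0)\subset\Omega$ and $\|A_{x,r}-A_*\|_{L^1(B_1)}\le\delta_0$ for all $r\le r_0$. For such a radius put $u_{[k]}=u_{x,\theta^kr_0}$. Lemma 2 leaves two possibilities for an $A$-solution $u$:

- $e(u_{[k]})<\eta$ for some $k$, hence for all later $k$, and $u$ is not flat;
- $e(u_{[k]})\ge\eta$ for all $k$, and $u$ is flat.

The sets $\{u:e(u_{[k]})<\eta\}$ are open and increase with $k$. By compactness of the unit sphere of $\mathcal S$,
$$\mathcal S\text{ is rich at }x\iff\text{for some }k,\ e(u_{[k]})<\eta\text{ for all }u\in\mathcal S\setminus\{0\}.\tag{3.3}$$

Rich spaces of *local* solutions are easy to find. For $q\in\mathcal P(A_*)$, let $w_q$ be the $A$-solution in $B(x,r_0)$ with $(w_q)_{[0]}-q\in H_0^1(B_1)$. The energy estimate bounds $\|(w_q)_{[0]}-q\|$ by a multiple of $\|A_{x,r_0}-A_*\|_{L^2}\|q\|$. So, if $A_{x,r_0}$ is close enough to $A_*$,
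$$e\big((w_q)_{[0]}\big)\le\eta/2,\qquad\|(w_q)_{[0]}\|\ge\|q\|/2\qquad(q\ne0).\tag{3.4}$$

**Lemma 3.** *Let $x$ be a Lebesgue point of a real $\kappa$-elliptic field $A$, and let $\mathcal S$ be a space of $A$-solutions in $\Omega$ that is rich at $x$.*

*(i) If $A'\in L^\infty$ annihilates $\mathcal S$ and has a Lebesgue point at $x$, then $Q_{A'(x)}=MQ_{A(x)}$ for some matrix $M$ independent of $\xi$.*

*(ii) Let $A_j$ be $\kappa$-elliptic, with $A_j\to A$ in $L^2(\Omega)$. Suppose the Hardy–Littlewood maximal function of $A_j-A$ tends to zero at $x$. Then, for large $j$, the $A_j$-solutions with the same boundary values as $\mathcal S$ form a space that is rich at $x$.*

*Proof.* Take $A_*=A(x)$, which is $\kappa$-elliptic as a limit of rescalings of $A$.

(i) The numbers $\delta$ in Lemma 2 tend to zero along the scales. By (3.3) and Lemma 2(i), $e(u_{[k]})\to0$ uniformly over nonzero $u\in\mathcal S$. Orthonormal bases of the rescaled spaces therefore converge in $L^2(B_1)$, along a subsequence, to $n$ orthonormal elements of $\mathcal P(A_*)$. These form a basis.

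The gradients converge weakly in $L^2(B_{1/2})$, and $A'_{x,r}\to A'(x)$ in $L^2$. So $A'(x)$ annihilates $\mathcal P(A_*)$. On quadratic polynomials, the kernel of $q\mapsto\operatorname{div}(A(x)\nabla q)\in\mathbb R^s$ is thus contained in that of $q\mapsto\operatorname{div}(A'(x)\nabla q)$. The second map is then a matrix $M$ times the first. Evaluate at $q(y)=\frac12(\xi\cdot y)^2a$.

(ii) Choose $r_0$ admissible for $A$ with $\delta_0/2$ in place of $\delta_0$. For large $j$ it is admissible for $A_j$, with the same $A_*$. The $A_j$-solutions converge in $H^1$ to the corresponding $A$-solutions, and the condition in (3.3) is open. ∎

The next lemma replaces Runge approximation.

**Lemma 4.** *Let $x$ be a Lebesgue point of $C$. Then $\mathcal S_z$ is rich at $x$ for all but finitely many $z\in[0,1]$.*

*Proof.* By Korn's inequality and the Lax–Milgram theorem, $u_q^z\in H^1$ is holomorphic in $z$ on a complex neighborhood of $[0,1]$.

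Fix $z_*\in[0,1]$ and take $A_*=C_{z_*}(x)$. Choose $r_0$ and a small complex disc around $z_*$ such that, for every $z$ in the disc, $r_0$ is admissible for $C_z$ and the local solutions $w_q^z$ satisfy (3.4). These solutions are also holomorphic in $z$. By Lemma 2(i), $w_q^z$ is not flat when $q\ne0$, and the map $q\mapsto\Pi(w_q^z)_{[k]}$ is invertible for every $k$.

Let $u^z$ be one of the test displacements. Define the holomorphic function $q_k(z)\in\mathcal P(A_*)$ by
$$\Pi v_{[k]}=0,\qquad v=u^z-w^z_{q_k(z)} .$$
Then $e(v_{[k]})=1$. Lemma 2(i) forces $e(v_{[j]})\ge\eta$ for all $j\le k$, and Lemma 2(ii) gives
$$\|v_{[j]}\|\le\theta^{5j/2}\|v_{[0]}\|\qquad(j\le k).\tag{3.5}$$
By (3.4),
$$\eta\|v_{[0]}\|\le\|v_{[0]}-\Pi v_{[0]}\|\le\|u^z_{[0]}\|+\tfrac\eta2\big(\|u^z_{[0]}\|+\|v_{[0]}\|\big).$$
So $v_{[0]}$, and hence $q_k(z)$, is bounded uniformly in $k$ and $z$. By Montel's theorem, a subsequence of $q_k$ converges to a holomorphic function $q(z)$. Passing to the limit in (3.5) shows that $u^z-w^z_{q(z)}$ is flat.

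Apply this to a basis $u^z_1,\dots,u^z_n$ of tests, obtaining $q^1(z),\dots,q^n(z)$. A combination $\sum c_iu_i^z$ is flat exactly when $\sum c_iq^i(z)=0$. Near $z_*$, richness therefore fails exactly at the zeros of the holomorphic function $\det(q^1(z),\dots,q^n(z))$.

It follows that the accumulation points of the failure set form an open and closed subset of $[0,1]$, on which richness fails. This subset does not contain $0$, because $\mathcal S_0=\mathcal P(C_0)$ and no nonzero polynomial of degree at most two is flat. Hence it is empty. ∎

### 3.3. From the tangent tensor to the nonlinear law

Let $(v_i)$ be a dense sequence in the space of $A$-solutions in $\Omega$. Consider three conditions at a point $x$:

- **(P1)** $A(x)$ is irreducible;
- **(P2)** some space of $A$-solutions in $\Omega$ is rich at $x$;
- **(P3)** the strains $\varepsilon(v_i)(x)$ span $\mathbb S$.

Up to a null set, (P3) does not depend on the sequence.

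**Lemma 5.** *Let $W$ satisfy Assumptions 1–2, and let (P1)–(P3) hold almost everywhere. Then every competitor equals $m(x)W+p(x)V$ with $m,p\in L^\infty$, where $p=0$ if $\vartheta=0$. Moreover, $mA+pJ$ annihilates all $A$-solutions.*

*Proof.* *Step 1: linearization.* For small $g$, put
$$A_g=D_H^2W(x,\nabla\mathcal G[g]),\qquad A'_g=D_H^2W'(x,\nabla\mathcal G[g]).$$
For smooth $h$, the quotient $(\mathcal G[g+th]-\mathcal G[g])/t$ has boundary value $h$. It is annihilated by the averages of $D_H^2W$ and of $D_H^2W'$ along the segment joining the two gradients.

The averages of $D_H^2W$ are uniformly elliptic by Assumptions 1–2, so the quotients are bounded in $H^1$. Both averages therefore converge boundedly in measure, to $A_g$ and $A'_g$. By the energy estimate, the quotients converge in $H^1$ to the $A_g$-solution with boundary value $h$. Passing to the limit and using density of smooth data, we find that $A'_g$ annihilates all $A_g$-solutions.

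*Step 2: the state of rest.* Take $g=0$. Lemma 3(i), (P1) and Lemma 1 give $A'_0=mA+pJ$ with $m,p\in L^\infty$. If $\vartheta=0$, comparing residual stresses gives $p=0$.

The difference $\Delta=W'-mW-pV$ is an analytic function of $E$ that vanishes to order at least three at $E=0$. At a point $x$ where it is not identically zero, let $\psi$ be its first nonzero Taylor term, of degree $k\ge3$. Then
$$\Delta(x,H)=\psi(\operatorname{sym}H)+O(|H|^{k+1}).$$
We show that such points form a null set.

*Step 3: small loads.* Fix smooth $g$, and let $v$ be the $A$-solution with boundary value $g$. By Step 1 and the maximal theorem, there are $t_j\to0$ such that, almost everywhere, $\nabla\mathcal G[t_jg]/t_j\to\nabla v$ and the maximal function of $A_{t_jg}-A$ tends to zero.

For almost every $x$ and all large $j$, Lemma 3(ii) provides a space of $A_{t_jg}$-solutions that is rich at $x$. Step 1 and Lemma 3(i) then show that $Q_{A'_{t_jg}(x)}$ is a matrix multiple of $Q_{A_{t_jg}(x)}$. The acoustic tensor of $D^2V(H)$ vanishes for every $H$. Hence
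$$Q_{D_H^2\Delta(x,\nabla\mathcal G[t_jg](x))}=M_j\,Q_{A_{t_jg}(x)} .$$
Divide by $t_j^{k-2}$ and let $j\to\infty$. Since $Q_{A(x)}(\xi)$ is invertible for $\xi\ne0$, the rescaled matrices converge, and
$$Q_{D^2\psi(\varepsilon(v)(x))}=MQ_{A(x)}.$$
By (P1) and Lemma 1, $D^2\psi(\varepsilon(v)(x))\in\operatorname{span}\{A(x),J\}$.

*Step 4: conclusion.* Let $g$ range over a countable $\mathbb Q$-linear space of smooth data that is dense in $H^{1/2}(\partial\Omega)$. By (P3), for almost every $x$ we obtain $D^2\psi(E)\in\operatorname{span}\{A(x),J\}$ for all $E\in\mathbb S$.

The elasticity tensors in this span form either $\{0\}$, in which case $\psi=0$, or a line $\mathbb RC_*$ with $Q_{C_*}=Q_{A(x)}$. In the second case $C_*$ has rank at least $s\ge2$. Write $D^2\psi(E)=\lambda(E)C_*$. Symmetry of third derivatives gives
$$D\lambda(E)[S]\,C_*[S']=D\lambda(E)[S']\,C_*[S]\qquad(S,S'\in\mathbb S).$$
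If $D\lambda(E)\ne0$, then $C_*$ vanishes on a hyperplane, contradicting its rank. So $\lambda$ is constant. It is also homogeneous of degree $k-2\ge1$, so $\lambda=0$. Again $\psi=0$, a contradiction. ∎

### 3.4. The scale factor in the plane

Information at almost every point cannot prevent $m$ from jumping across a null set. In the plane we exclude this with a single test.

**Lemma 6.** *Let $s=2$, with $\partial\Omega$ connected. Let $\sigma\in L^2(\Omega;\mathbb R^{2\times2})$ satisfy $\int_\Omega\sigma:\nabla\varphi=\int_\Omega\operatorname{div}\varphi$ for all $\varphi\in H^1(\Omega)$. If $m\in L^\infty$ and $\operatorname{div}(m\sigma)=0$ in $\Omega$, then there is a constant $\alpha$ such that*
$$\int_\Omega(m-\alpha)^2\,\sigma:\nabla\varphi=0\qquad\forall\varphi\in H^1(\Omega).$$

*Proof.* Extended by zero, $\sigma-I$ is divergence free in $\mathbb R^2$. The exterior of $\Omega$ is connected, so stream functions give $X\in H^1_{\rm loc}(\mathbb R^2;\mathbb R^2)$ with
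$$\sigma=\operatorname{cof}\nabla X\ \text{ in }\Omega,\qquad X(x)=x\ \text{ outside }\Omega .$$
Let $\mathcal A=\{m\in L^\infty:\operatorname{div}(m\sigma)=0\}$. Equivalently, $m\in\mathcal A$ when $m\nabla X_1$ and $m\nabla X_2$ are curl free in $\Omega$.

*Step 1: if $m\in\mathcal A$, then $m^2\in\mathcal A$.* Let $f=X_i$, and write $m\nabla f=\nabla g$, which is possible because $\Omega$ is simply connected. Fix a center in $\Omega$. On almost every small circle around it, $\Gamma=(f,g)$ is absolutely continuous, $g'=mf'$, and Stokes' formula holds. For $h\in C_c^\infty(\mathbb R^2)$,
$$\oint h(f,g)\,df=\int_{\rm disc}\partial_2h(f,g)\,dg\wedge df=0 .$$
Thus the image under $\Gamma$ of the signed measure $df$ is zero.

The image of the circle is a rectifiable set. It has an approximate tangent line at $\mathcal H^1$-almost every point. For almost every $t$ with $\Gamma'(t)\ne0$, the tangent line at $\Gamma(t)$ is spanned by $\Gamma'(t)$ [19, Chapter 2]. Where $f'\ne0$, the slope of this line is $m$.

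So $m=\beta\circ\Gamma$ almost everywhere on $\{f'\ne0\}$, for a bounded Borel function $\beta$. Therefore
$$\oint m^2\,df=\int\beta^2\,d\big(\Gamma_\#(df)\big)=0.$$
Integrating over the radii shows that every radial mollification of $m^2\nabla f$ is curl free. Hence $m^2\in\mathcal A$.

*Step 2: boundary values.* Let $m\in\mathcal A$. By the area formula, the image under $X$ of the measure $m\det\nabla X\,dx$ on $\Omega$ has a density $\mu\in L^1(\mathbb R^2)$. For $\varphi\in C_c^\infty(\mathbb R^2;\mathbb R^2)$ we have $\varphi\circ X-\varphi\in H_0^1(\Omega)$. Thus
$$\int_\Omega m\sigma:\nabla\varphi=\int_\Omega m\operatorname{cof}\nabla X:\nabla(\varphi\circ X)=\int_\Omega m\,(\operatorname{div}\varphi)(X)\det\nabla X=\int_{\mathbb R^2}\mu\operatorname{div}\varphi .$$
The left side vanishes if $\varphi$ is supported away from $\partial\Omega$. So $\mu$ equals a constant $\alpha(m)$ in $\Omega$. It is also constant outside $\Omega$, and vanishes there by integrability. Consequently
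$$\int_\Omega m\sigma:\nabla\varphi=\alpha(m)\int_\Omega\operatorname{div}\varphi\quad\forall\varphi\in H^1(\Omega),\qquad\int_\Omega m\det\nabla X=\alpha(m)|\Omega| .\tag{3.6}$$

*Step 3: conclusion.* The functional $\alpha$ is linear and $\alpha(1)=1$. Put $\tilde m=m-\alpha(m)$. By (3.6), the extension of $\tilde m\sigma$ by zero is divergence free. So $\tilde m\nabla X=\nabla Y$ with $Y\in H_0^1(\Omega;\mathbb R^2)$. By Step 1, $\tilde m^2\in\mathcal A$, and
$$\alpha(\tilde m^2)|\Omega|=\int_\Omega\tilde m^2\det\nabla X=\int_\Omega\det\nabla Y=0 .$$
Now apply the first identity in (3.6) to $\tilde m^2$. ∎

### 3.5. Proofs of the theorems

**Proof of Theorem 1.** *The exceptional set.* Let $F_z$ be the set of points $x$ where $\mathcal S_z$ is not rich, or $C_z(x)$ is reducible, or the strains of the uniform tests fail to span $\mathbb S$. This set is measurable: failure of richness defines an $F_\sigma$ set, by compactness of the unit sphere of $\mathcal S_z$.

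Almost every $x$ belongs to only finitely many $F_z$:

- For richness, this is Lemma 4.
- Irreducibility is a maximal-rank condition on a linear system that is affine in $z$. It holds at $z=0$ by Lemma 1.
- Represent the test strains by Cauchy integrals over a fixed contour around $[0,1]$. By Fubini's theorem, they are then holomorphic in $z$ at almost every $x$. For a basis of uniform tests, their determinant is nonzero at $z=0$.

If infinitely many $F_z$ had measure at least $1/k$, a set of positive measure would consist of points lying in infinitely many of them. Hence $Z=\{z:|F_z|>0\}$ is countable.

*The general statement.* Let $z\notin Z$. Then (P1)–(P3) hold almost everywhere, and Lemma 5 gives $W'=mW+pV$. The tensor $mC_z+pJ$ annihilates $x\mapsto Rx$ for every skew $R$. This says $R\nabla p=0$, so $p$ is constant. Since $J$ annihilates every field,
$$\operatorname{div}\big(m\,C_z[\varepsilon(u)]\big)=0\qquad\forall u\in\mathcal S_z .\tag{3.7}$$
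If a bounded field of elasticity tensors annihilates just $\mathcal S_z$, then Lemmas 3(i) and 1 show directly that it equals $mC_z$, and (3.7) holds again.

It remains to deduce from (3.7) that $m$ is constant. Let $u$ be the pressure test and $\sigma=C_z[\varepsilon(u)]$. Since $z\notin Z$, we have $\sigma:\nabla u>0$ almost everywhere.

*Case (a).* Apply Lemma 6 with $\varphi=u$.

*Case (b).* For $S\in\mathbb S$, let $\sigma_S$ be the stress of the uniform test with traction $S\nu$. By regularity for Neumann and transmission problems [20, Chapter 4], $\sigma_S$ is smooth up to the boundary in each phase. In particular, it has bounded variation.

Suppose $\sigma_S\xi=0$ for all $S$ at a point of $\partial\Omega$. By symmetry of $\sigma_S$, we get $\xi\cdot S\nu=0$ for all $S$, so $\xi=0$. The matrices $\sigma_S$ therefore have no common null vector near $\partial\Omega$. There, (3.7) reads $\sigma_S\nabla m=0$. Hence $m$ equals a constant $\alpha$ near the connected boundary.

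Ambrosio's theorem [21] states that if $b\in BV_{\rm loc}$, $m\in L^\infty$ and $\operatorname{div}b=\operatorname{div}(mb)=0$, then $\operatorname{div}(\beta(m)b)=0$ for every $\beta\in C^1$. Applied to the rows of $\sigma$, it shows that $(m-\alpha)^2\sigma$ is divergence free. This field has compact support, so $\int(m-\alpha)^2\sigma:\nabla u=0$. Thus $m=\alpha$.

*Case (c).* Let $\Omega_1,\dots,\Omega_N$ be the phases. The values of $C_z$ are pairwise non-proportional at $z=1$, hence for all but finitely many $z$. Ellipticity of the competitor gives $m>0$. The field $mC_z$ takes at most $N$ values and meets $N$ distinct rays. So $m$ equals a constant $m_i$ on each $\Omega_i$.

Now (3.7) is a linear system for $(m_1,\dots,m_N)$ that depends analytically on $z$. Constant vectors always solve it. At $z=0$ they are the only solutions, since then $\sigma=I$. The same is therefore true for all but finitely many $z$. Add these two finite sets to $Z$. ∎

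**Proof of Theorem 2.** Write $a(\varphi,\psi)=\int A\nabla\varphi:\nabla\psi$. Every element of $H^1(\Omega)$ is the sum of an $A$-solution and an element of $H^1_0(\Omega)$.

*Step 1: every $A'\in L^\infty(\Omega;\mathcal T)$ that annihilates all $A$-solutions equals $\alpha A+pJ$ with constants $\alpha,p$.* Let $a'$ be the bilinear form of $A'$. Define a bounded operator $T$ on $H_0^1$, self-adjoint for the inner product $a$, by
$$a(T\varphi,\psi)=a'(\varphi,\psi)\qquad\forall\psi\in H_0^1 .\tag{3.8}$$
Both sides vanish when $\psi$ is an $A$-solution, so (3.8) holds for all $\psi\in H^1$. By Assumption 3, if $\varphi$ is supported in a closed ball in $\Omega$, then so is $T\varphi$. Partitions of unity give $\operatorname{supp}T\varphi\subset\operatorname{supp}\varphi$ for test functions $\varphi$.

The Schwartz kernel of $T$ is thus supported on the diagonal. So $T$ is locally a differential operator of finite order with distributional coefficients [22, Theorem 5.2.3]. For test functions $\varphi,\psi$, consider the polynomial
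$$\xi\mapsto\int e^{-i\xi\cdot x}\,T(e^{i\xi\cdot x}\varphi)\cdot\psi .$$
It is bounded by a multiple of $\|e^{i\xi\cdot x}\varphi\|_{H^1}\|e^{-i\xi\cdot x}\psi\|_{H^{-1}}=O(1)$. Hence $T$ has order zero, and is multiplication by a matrix field $M\in H^1_{\rm loc}$.

Inserting oscillating test functions in (3.8) gives $Q_{A'}=Q_AM$ almost everywhere. Transposing and using irreducibility, we get $M=mI$ with $m\in L^\infty$.

Fix $t\in\mathbb R$. Choose polynomials $f_k$ converging boundedly and pointwise to $1_{(-\infty,t]}$ on a compact interval containing the spectrum of $T$ and the range of $m$. By the spectral theorem, $f_k(m)\varphi=f_k(T)\varphi$ is bounded in $H^1$. Hence $1_{\{m\le t\}}\in H^1_{\rm loc}(\Omega)$, so this indicator is constant. Since $t$ is arbitrary, $m$ is a constant $\alpha$.

Lemma 1 gives $A'=\alpha A+p(x)J$. The fields $x\mapsto Rx$ with $R$ skew are $A$-solutions, because $\operatorname{div}\tau=0$. They show that $p$ is constant.

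*Step 2: (P3) holds.* Let $\pi(x)$ be the orthogonal projection of $\mathbb S$ onto the orthogonal complement of all $\varepsilon(v_i)(x)$. For every measurable set $F$, the elasticity tensor field $1_F\pi$ annihilates all $A$-solutions. By Step 1 such fields span a space of dimension at most two. Hence $\pi=0$ almost everywhere.

*Step 3: (P2) holds.* Let $\bar B\subset\Omega$ be a ball, and let $f\in L^2(B)$ be orthogonal to all $A$-solutions in $\Omega$. Solve $a(w,\psi)=\int_Bf\cdot\psi$ in $H_0^1(\Omega)$. As before, this identity extends to all $\psi\in H^1$. Assumption 3 gives $w\in H_0^1(B)$, so $f$ is orthogonal to every $A$-solution in $B$.

Global solutions are therefore dense among local ones in $L^2(B)$. At a Lebesgue point of $A$, approximate a basis of the local solutions in (3.4). By (3.3), the approximants span a rich space.

Lemma 5 now gives $W'=mW+pV$, and Step 1 shows that $m$ and $p$ are constant. ∎

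## 4. Examples

### 4.1. Piecewise analytic and isotropic materials

Consider a piecewise smooth body in which $A$ extends analytically to a neighborhood of the closure of each phase. Then Assumption 3 holds.

To see this, extend $w$ by zero and count the exterior as a phase. The set of points near which $w$ vanishes is open and nonempty in the connected set $\mathbb R^s\setminus\bar B$. Near a limit point there are at most two phases, and $w$ vanishes in one of them by analyticity. It then solves the analytic system of the other phase in a full neighborhood, so it vanishes there too.

Assumption 3 also holds for unstressed isotropic bodies with Lipschitz Lamé moduli [23]. When their elasticity tensors are positive definite, they are irreducible by Lemma 1.

### 4.2. A planar composite with known Poisson ratio

The two phases of the glass-ceramic in [1] share their Poisson ratio. In linear elasticity such a body has $C(x)=y(x)C_0$, with $y$ proportional to Young's modulus. Two such bodies with a common displacement field have stresses $\sigma$ and $m\sigma$, where $m=y'/y$.

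By Lemma 6, the pressure test alone determines $y$, up to one constant, on the set where the strain is nonzero. This holds for every measurable geometry and every finite contrast.

### 4.3. Invisible residual stress

For a symmetric positive definite matrix $\Lambda$, consider the frame-indifferent law
$$W_\Lambda=\det F\;\operatorname{tr}\big(\Lambda(F^TF)^{-1}\big)-\operatorname{tr}\Lambda,\qquad F=I+H .$$
This is a weighted version of Winslow's mesh-generation energy [24]. Let $X$ be the inverse deformation. In the deformed configuration, the Cauchy stress and its divergence are
$$\sigma=\operatorname{tr}(\Lambda\nabla X\nabla X^T)\,I-2\nabla X^T\Lambda\nabla X,\qquad\operatorname{div}\sigma=-2\nabla X^T\Lambda\,\Delta X .$$
A smooth deformation is therefore an equilibrium exactly when its inverse is harmonic, whatever $\Lambda$ is. On a smooth domain, all these materials have the same solution operator near rest.

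They satisfy Assumptions 1–3, with $Q_A(\xi)=2|\xi|^2\Lambda$ and $\tau=(\operatorname{tr}\Lambda)I-2\Lambda$. For non-proportional matrices $\Lambda$, the acoustic tensors are not proportional, so the laws do not differ by a scale and a pressure. Irreducibility therefore cannot be removed from Theorem 2.

## 5. Application: Reading the Material from DIC Data or a Trained Operator

For linear materials, uniqueness among all bounded competitors yields a convergent reconstruction.

Take case (a) or (b) of Theorem 1, with $z\notin Z$. Let $u_k$ be the 7 or 21 test displacements, and let $\hat u_k^{(j)}\to u_k$ in $H^1$. These approximations may be DIC fields, or the outputs of trained operators evaluated on the boundary values of $u_k$.

Put $\bar C=C_z/\int_\Omega\operatorname{tr}C_z$ and fix $L\ge\|\bar C\|_{L^\infty}$. Let $\hat C_j$ solve the following convex problem over fields of elasticity tensors:
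$$\min\Big\{\sum_k\big\|\operatorname{div}\big(\hat C[\varepsilon(\hat u^{(j)}_k)]\big)\big\|_{H^{-1}}\ :\ |\hat C|\le L,\ \int_\Omega\operatorname{tr}\hat C=1\Big\}.$$

**Corollary 1.** *The fields $\hat C_j$ converge to $\bar C$ weakly-$*$ in $L^\infty$. In particular, the averages of all normalized moduli over every measurable region converge.*

*Proof.* Minimizers exist by weak-$*$ compactness and lower semicontinuity. The objective at $\bar C$ tends to zero, so the minima do too. Every weak-$*$ limit point of $\hat C_j$ therefore annihilates $\mathcal S_z$. By Theorem 1 it is a constant multiple of $C_z$, and the normalization fixes the constant. ∎

## 6. Conclusion

Under the hypotheses of Theorems 1 and 2, the displacement solution operator contains the microstructure and the nonlinear law of a specimen, and under those of Theorem 2 also its residual stress. This gives a rigorous basis for the view in [1] that learning the operator identifies the material. In the plane, no regularity of the microstructure is required.

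Several questions remain open.

- In three dimensions, with arbitrary measurable microstructure and arbitrary competitors, we have not proved that $m$ is constant. The chain rule behind Lemma 6 fails there for general divergence-free fields [25].
- We do not know whether the set $Z$ can be nonempty. Theorem 1 does not certify any particular prescribed contrast.
- Analyticity in the strain excludes tension–compression switches, and we do not treat damage or history dependence.
- Corollary 1 gives no rate of convergence.

## References

[1] H. You, Q. Zhang, C. J. Ross, C.-H. Lee, Y. Yu, Learning deep implicit Fourier neural operators (IFNOs) with applications to heterogeneous material modeling, arXiv:2203.08205 (2022).

[2] A. Leygue, M. Coret, J. Réthoré, L. Stainier, E. Verron, Data-based derivation of material response, Comput. Methods Appl. Mech. Engrg. 331 (2018).

[3] M. Flaschel, S. Kumar, L. De Lorenzis, Unsupervised discovery of interpretable hyperelastic constitutive laws, Comput. Methods Appl. Mech. Engrg. 381 (2021).

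[4] K. L. Chaurasiya et al., Interpretable identification of constitutive parameter field for three-dimensional heterogeneous and graded hyperelastic materials from full-field displacements, arXiv:2611.34310 (2026).

[5] P. E. Barbone, N. H. Gokhale, Elastic modulus imaging: on the uniqueness and nonuniqueness of the elastography inverse problem in two dimensions, Inverse Problems 20 (2004).

[6] G. Bal, F. Monard, G. Uhlmann, Reconstruction of a fully anisotropic elasticity tensor from knowledge of displacement fields, SIAM J. Appl. Math. 75 (2015).

[7] H. Ammari, E. Bretin, P. Millien, L. Seppecher, A direct linear inversion for discontinuous elastic parameters recovery from internal displacement information only, Numer. Math. 147 (2021).

[8] E. Bretin, E. Kacedan, L. Seppecher, Multi-parameter identification in systems of PDEs from internal data, arXiv:2505.17562 (2025).

[9] K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients, Arch. Ration. Mech. Anal. 54 (1974).

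[10] M. Briane, G. W. Milton, V. Nesi, Change of sign of the corrector's determinant for homogenization in three-dimensional conductivity, Arch. Ration. Mech. Anal. 173 (2004).

[11] M. Henneaux, On the inverse problem of the calculus of variations in field theory, J. Phys. A 17 (1984).

[12] L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, Ann. of Math. 118 (1983).

[13] M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization, Comm. Pure Appl. Math. 40 (1987).

[14] G. S. Alberti, Enforcing local non-zero constraints in PDEs and applications to hybrid imaging problems, Comm. Partial Differential Equations 40 (2015).

[15] C.-S. Man, W. Y. Lu, Towards an acoustoelastic theory for measurement of residual stress, J. Elasticity 17 (1987).

[16] S. Bianchini, N. A. Gusev, Steady nearly incompressible vector fields in two-dimension: chain rule and renormalization, Arch. Ration. Mech. Anal. 222 (2016).

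[17] N. A. Gusev, M. V. Korobkov, The Nelson conjecture and chain rule property, arXiv preprint (2024).

[18] Y. Y. Li, L. Nirenberg, Estimates for elliptic systems from composite material, Comm. Pure Appl. Math. 56 (2003).

[19] L. Ambrosio, N. Fusco, D. Pallara, Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, 2000.

[20] W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, 2000.

[21] L. Ambrosio, Transport equation and Cauchy problem for BV vector fields, Invent. Math. 158 (2004).

[22] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.

[23] C.-L. Lin, G. Nakamura, G. Uhlmann, J.-N. Wang, Quantitative strong unique continuation for the Lamé system with less regular coefficients, Methods Appl. Anal. 18 (2011).

[24] A. M. Winslow, Numerical solution of the quasilinear Poisson equation in a nonuniform triangle mesh, J. Comput. Phys. 1 (1966).

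[25] G. Crippa, N. Gusev, S. Spirito, E. Wiedemann, Failure of the chain rule for the divergence of bounded vector fields, Ann. Sc. Norm. Super. Pisa Cl. Sci. 17 (2017).
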